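\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{framed}
\usepackage{braket}

\def\II{\mathbb I}
\def\FF{\mathbb F}
\DeclareMathOperator{\EE}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\begin{document}

\title{Worst-case leftover hashing from classical phase error correction:\\
Fixed linear hash functions against bounded local quantum leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leftover hashing lemma controls the eavesdropper's state on average over the hash value, whereas secret sharing needs control for every value.
We obtain such control for a fixed linear hash function on $n$ symbols, when each symbol leaks separately into a quantum system of any dimension and loses at most a constant amount of min-entropy.
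Our assumption is classical: the phase error correcting code has linear distance, and its syndrome leaves $2^{o(n)}$ candidates when some constant fraction of the error symbols are arbitrary and each of the others has a bounded number of possible values.
Then, for every hash value, the eavesdropper's state is within relative entropy $o(n)$ of the ideal state, and within trace distance $2^{-\Omega(n)}$ if the leakage has any constant amount of noise.
For codes of linear distance we prove a converse.
We deduce that a linear hash function which is exponentially secure against all bounded classical local leakage, together with linearly many exposed symbols, is also exponentially secure against bounded quantum local leakage, noisy or not.
For Shamir's scheme over prime fields, we obtain exponential security against bounded noisy quantum local leakage at every constant threshold rate, and we reduce the noiseless quantum case to the noiseless classical case.
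\end{abstract}

\section{Introduction}
\label{sec:intro}

In privacy amplification (PA), Alice applies a hash function $g$ to a partly leaked string $Z$, so that Eve's state becomes almost independent of $g(Z)$.
For linear $g$, this independence is usually proved in one of two ways:
\begin{itemize}
\item One applies the leftover hashing lemma (LHL) to a bound on the min-entropy of $Z$ \cite{Renner}.
\item One shows that the code $C=(\ker g)^\perp$ succeeds at phase error correction (PEC) \cite{SP00}.
\end{itemize}
Tsurumaru \cite{T20,T22} showed that the two arguments are equivalent; see also Renes \cite{Renes18}.

This equivalence has two limitations.
The decoder must measure a quantum ancilla, so the coding problem is no longer a classical problem about $C$.
Also, both arguments give an {\it average} over the value of $g(Z)$.
An average suffices for generating a random key, but not when the value is prescribed.
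For example, in Shamir's secret sharing \cite{Shamir}, the secret and the parity checks of the shares together prescribe one coset of $\ker g$, out of exponentially many.
Whether that coset stays hidden when every share leaks a little is the local leakage problem of Benhamouda, Degwekar, Ishai and Rabin \cite{BDIR}.

In this paper we remove both limitations for {\it bounded local} attacks.
In such an attack, each symbol of $Z$ leaks into its own quantum system, and loses at most $\ell$ bits of min-entropy, with $\ell$ constant.
Eve may also read a constant fraction of the symbols outright.
We show that security for every hash value is governed by a classical property of $C$, namely linear distance together with subexponential list recovery from erasures (assumption PEC of section \ref{sec:PEC}).
The results are as follows.
\begin{enumerate}
\item Under assumption PEC, Eve's state for every hash value is within relative entropy $o(n)$ of the ideal state.
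If the leakage has any constant amount of noise, the trace distance is exponentially small (theorem \ref{thm:main}).
\item For codes of linear distance, assumption PEC is necessary for either conclusion.
The tolerable fraction of exposed symbols has the same supremum in the coding problem and in the security problem (theorem \ref{thm:converse}).
\item If a linear hash function is exponentially secure against all bounded {\it classical} local attacks that also expose $\delta n$ symbols, then it is exponentially secure against all bounded {\it quantum} local attacks that expose a smaller fraction.
No noise is needed here (corollary \ref{crl:transfer}).
\item Shamir's scheme over a prime field is exponentially secure against bounded noisy quantum local leakage, at every constant threshold rate (corollary \ref{crl:shamir}).
\end{enumerate}
The main step is a short inequality for products of positive functions on a coset of a linear code (lemma \ref{lmm:product}).

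We end the introduction with three remarks.
The first concerns scope.
Our results are asymptotic in $n$, and they are of interest for large alphabets.
The leaking devices may be entangled with Eve, but not with each other.
Some restriction of this kind is needed, because of the GHZ attack of \cite{BKNY}.
For Shamir's scheme with {\it noiseless} quantum leakage, we prove a reduction to the classical statement (corollary \ref{crl:shamir2}); we do not prove the classical statement itself.

The second concerns earlier work.
For classical leakage, Nguyen \cite{Nguyen} derived resilience from list recovery of the dual code when the dual distance exceeds $n/2$.
That is the closest precedent for theorem \ref{thm:main}, which allows any linear distance and quantum leakage, but needs noise for its exponential bound.
Improved thresholds for Shamir's scheme appear in \cite{Nguyen,SW}, and the preprint \cite{AnyRate} treats every positive rate for classical leakage, by an argument that uses the algebraic structure of Reed--Solomon codes.
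Quantum leakage from Shamir's scheme was studied in \cite{BKNY,EZ}.
To our knowledge, neither a result for quantum leakage at every positive rate, nor a characterization for general linear codes, has appeared before.

The third concerns borrowed tools.
Eliminating blocks of coordinates by H\"older's inequality follows the generalized von Neumann inequalities of additive combinatorics \cite{Gowers}.
Smoothing by a Fej\'er kernel is classical, and our use of random signs comes from the little Grothendieck inequality \cite{Rietz}.
The list recovery bound for Reed--Solomon codes (lemma \ref{lmm:RS}) is not ours: it comes from the interpolation method of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ}.
We include a proof of the version that we use.

\section{Review of privacy amplification with a fixed hash function}

\subsection{Definition}

\subsubsection{Scheme}
Let $\FF$ be a finite field, let $\Sigma=\FF^r$ be the alphabet, and put $q=|\Sigma|$.
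Usually $r=1$.
We consider a sequence of nonzero $\FF$-linear maps $g$ on $\Sigma^n$, with $n\to\infty$.
The field and $r$ may depend on $n$.
Further notation is collected in appendix \ref{app:notation}.

\begin{oframed}
\noindent\underline{{\bf PA scheme under a local attack}}

\medskip
\noindent{\bf Attack:}
Knowing $g$, Eve chooses a set $T\subseteq[n]$ of exposed positions.
For each $i\notin T$ she chooses states $\rho_i(a)$, $a\in\Sigma$, on a finite-dimensional system $E_i$.

\medskip
\noindent{\bf Algorithm:}
\begin{enumerate}
\item Alice holds a uniform $Z\in\Sigma^n$.
\item Eve receives $\ket{Z_T}\bra{Z_T}\otimes\bigotimes_{i\notin T}\rho_i(Z_i)$.
\item Alice computes $y=g(Z)$.
\end{enumerate}
\end{oframed}

\subsubsection{Assumptions}
Put $\sigma_i=\EE_a\rho_i(a)$ and
\begin{equation}
P_i(a,b)=q^{-1}\Tr\left\{\rho_i(a)\sigma_i^{-1/2}\rho_i(b)\sigma_i^{-1/2}\right\}.
\end{equation}
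This is the probability that the pretty good measurement on $\rho_i(a)$ returns $b$.
The matrix $P_i$ is symmetric and stochastic.
It is positive semidefinite, since
\begin{equation}
\langle f,P_if\rangle=\left\|\EE_af(a)\rho_i(a)\right\|_{\sigma_i}^2,
\label{eq:Pform}
\end{equation}
where $\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2$.

\begin{Dfn}
An attack is $\ell$-bounded if there are states $\tau_i$ with $\rho_i(a)\le2^\ell\tau_i$ for all $i,a$.
It is $\nu$-noisy if the second largest eigenvalue of every $P_i$ is at most $1-\nu$.
It is a classical $\ell$-bit attack if $\rho_i(a)=\ket{h_i(a)}\bra{h_i(a)}$ for functions $h_i:\Sigma\to\{0,1\}^\ell$.
\end{Dfn}

The first condition says exactly that $H_{\min}(Z_i|E_i)\ge\log q-\ell$.
It holds for any leakage of $\ell$ qubits.
It also holds for a device that sends $\ell/2$ qubits and shares unlimited entanglement with Eve.

The second condition bounds the maximal correlation \cite{Beigi} of $Z_i$ and $E_i$.
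It holds whenever $\frac12\|\rho_i(a)-\rho_i(b)\|_1\le1-\nu$ for all $a,b$, because any two rows of $P_i$ are then within total variation distance $1-\nu$.
In particular, any attack becomes $\nu$-noisy if each $E_i$ is lost or depolarized with probability $\nu$.

\subsection{Security criterion}
For $y$ in the image of $g$, let $\rho^y$ be Eve's state conditioned on $g(Z)=y$.
The ideal state is her unconditioned state,
\begin{equation}
\rho^{\rm ideal}=q^{-|T|}\II_T\otimes\bigotimes_{i\notin T}\sigma_i.
\end{equation}
We want $\rho^y$ to be close to $\rho^{\rm ideal}$ for {\it every} $y$.
We measure closeness by the $L_1$-distance, and also by the relative entropy $D(\rho^y\|\rho^{\rm ideal})$.

\subsection{Existing result on the security}
For $T=\emptyset$, the usual 2-norm proof of the LHL, written in the Fourier basis as in \cite{FS08,TH13}, gives
\begin{equation}
\EE_y\|\rho^y-\rho^{\rm ideal}\|_1^2\le\sum_{0\ne x\in C}\ \prod_i\|\hat\rho_i(x_i)\|_{\sigma_i}^2.
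\label{eq:average}
\end{equation}
The average over $y$ removes the cross terms between different codewords.
Passing from (\ref{eq:average}) to a single $y$ costs a factor $|C|$, which is $q^{\Theta(n)}$ in our applications.
A single coset can indeed have extra structure.
For instance, the words of a Reed--Solomon code of rate below $1/2$ obey quadratic relations $\sum_i\lambda_iZ_i^2=0$, which (\ref{eq:average}) does not see.

\section{Leftover hashing for every hash value from phase error correction}

\subsection{Assumption on the phase error correcting code}
\label{sec:PEC}

Let $d$ be the minimum distance of $C=(\ker g)^\perp$, counted in symbols.
Let $L(Q,t)$ be the maximum of
\begin{equation}
\left|\{x\in C: x_i\in\Lambda_i\text{ for all }i\notin S\}\right|
\end{equation}
over all $S\subseteq[n]$ with $|S|\le t$ and all lists $\Lambda_i\subseteq\Sigma$ with $|\Lambda_i|\le Q$.

The syndrome of a phase error is its coset modulo $C$.
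Suppose that the error is arbitrary on $t$ known positions and has at most $Q$ possible values at each other position.
Then its syndrome leaves at most $L(Q,t)$ candidates, with no ancilla measurement.

\begin{oframed}
\noindent{\bf Assumption PEC$(\delta)$}, for a constant $\delta>0$:

\medskip
\noindent We have $d>\delta n$ for all large $n$, and $L(Q,\delta n)=2^{o(n)}$ for every fixed $Q$.
\end{oframed}

\subsection{Reducing the security to the performance of phase error correction}
\label{sec:reduction}

For $S\subseteq[n]$ put $V_S=\{v\in\ker g:v_S=0\}$.
Then $V_S^\perp=C+\Sigma^S$, where $\Sigma^S$ denotes the vectors supported on $S$.
Hence a uniform element of a coset of $V_S$ has independent uniform symbols on $A$ whenever
\begin{equation}
A\cap S=\emptyset,\qquad |A|+|S|<d.
\label{eq:independent}
\end{equation}

Throughout this subsection we assume PEC$(\delta)$, fix $0\le\delta'<\delta$, and let $|T|\le\delta'n$.
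We condition on $g(Z)$ and $Z_T$, so that $Z$ is uniform on an arbitrary coset of $V_T$.
The phrase ``for large $n$'' refers to a threshold that depends only on the sequence $g$ and on the named constants.

\subsubsection{Positive functions}

\begin{Lmm}
\label{lmm:product}
Fix $Q\ge1$ and $\varepsilon>0$.
For large $n$, all $A\subseteq[n]\setminus T$ and all functions $f_i:\Sigma\to[1,Q]$ satisfy
\begin{equation}
\EE\prod_{i\in A}f_i(Z_i)\le2^{\varepsilon n}\prod_{i\in A}\EE_af_i(a).
\label{eq:product}
\end{equation}
\end{Lmm}

The proof is in appendix \ref{app:product}.
If each $f_i$ has boundedly many Fourier coefficients, (\ref{eq:product}) follows directly from assumption PEC.
For general $f_i$, we delete a block of coordinates by taking a high moment, and apply induction to products of shifted copies of $f_i$.
Induction replaces each product by its mean, and this mean essentially depends only on the large Fourier coefficients of $f_i$.
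This is why higher-degree relations never have to be analyzed.

\subsubsection{Vector-valued functions}

\begin{Lmm}
\label{lmm:vector}
Fix $Q\ge1$ and $\varepsilon>0$.
For $i\notin T$, let $w_i$ map $\Sigma$ to a Hilbert space, with
\begin{equation}
\|w_i(a)\|^2\le Q,\qquad\|\EE_af(a)w_i(a)\|\le\|f\|
\label{eq:contractive}
\end{equation}
for all $a\in\Sigma$ and $f:\Sigma\to\mathbb C$.
Then, for large $n$,
\begin{equation}
\Big\|\EE\bigotimes_{i\notin T}w_i(Z_i)\Big\|^2\le2^{\varepsilon n}.
\end{equation}
\end{Lmm}

We derive this from lemma \ref{lmm:product} in appendix \ref{app:vector}.
It requires neither positivity nor a dimension bound.
We can therefore apply it to operators that are not states.

\subsubsection{Expansion of Eve's state}
For each $i\notin T$ choose a partition of $\Sigma$ into cells, and let $\Pi_i$ be the projection that averages a function over each cell.
Put $\bar\rho_i=\Pi_i\rho_i$.
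For $\zeta\in\mathbb C$ define $\rho_i^\zeta=\bar\rho_i+\zeta(\rho_i-\bar\rho_i)$ and
\begin{equation}
\Omega(\zeta)=\EE\bigotimes_{i\notin T}\rho_i^\zeta(Z_i)=\sum_j\zeta^j\Omega_j.
\end{equation}
Eve's state, given $g(Z)$ and $Z_T$, is $\Omega(1)$.

\begin{Lmm}
\label{lmm:expansion}
Fix $\ell\ge0$, $\nu\in[0,1)$ and $\beta>0$.
Suppose that the attack is $\ell$-bounded and that
\begin{equation}
P_i\le\Pi_i+(1-\nu)(\II-\Pi_i)\quad\text{for all }i\notin T.
\label{eq:gap}
\end{equation}
Put $\sigma_i'=\sigma_i+\beta\tau_i$ and $\sigma'=\bigotimes_i\sigma_i'$.
Then, for large $n$,
\begin{align}
\|\Omega(\zeta)\|_{\sigma'}^2&\le2^{\beta n}\quad\text{if }(1-\nu)|\zeta|^2\le1,
\label{eq:two_norm}\\
\|\Omega_j\|_1&\le2^{2\beta n}(1-\nu)^{j/2}\quad\text{for all }j.
\label{eq:coefficient}
\end{align}
\end{Lmm}

\begin{proof}
We apply lemma \ref{lmm:vector} to $w_i=\rho_i^\zeta$, with the Hilbert norm $\|\cdot\|_{\sigma_i'}$.
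Both $\rho_i(a)$ and $\bar\rho_i(a)$ are states bounded by $(2^\ell/\beta)\sigma_i'$, so their squared norms are at most $2^\ell/\beta$.
Hence $\|w_i(a)\|^2\le(1+2|\zeta|)^22^\ell/\beta$, which is bounded by a constant.

For a function $f$ put $f_\zeta=\Pi_if+\zeta(\II-\Pi_i)f$.
Then $\EE_af(a)\rho_i^\zeta(a)=\EE_af_\zeta(a)\rho_i(a)$.
Using $\sigma_i'\ge\sigma_i$, (\ref{eq:Pform}) and (\ref{eq:gap}), we obtain
\begin{align}
&\|\EE_af(a)\rho_i^\zeta(a)\|_{\sigma_i'}^2\le\langle f_\zeta,P_if_\zeta\rangle\nonumber\\
&\quad\le\|\Pi_if\|^2+(1-\nu)|\zeta|^2\|(\II-\Pi_i)f\|^2\le\|f\|^2.
\end{align}
So (\ref{eq:contractive}) holds, and (\ref{eq:two_norm}) follows.

Since $\Tr\sigma'\le(1+\beta)^n$, inequality (\ref{eq:one_two}) gives $\|\Omega(\zeta)\|_1\le2^{2\beta n}$ on the circle $|\zeta|=(1-\nu)^{-1/2}$.
Cauchy's formula for the coefficients gives (\ref{eq:coefficient}).
\end{proof}

\subsection{LHL-like bound for every hash value}

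\begin{Thm}
\label{thm:main}
Assume PEC$(\delta)$.
Fix $0\le\delta'<\delta$, $\ell\ge0$, $\nu\in(0,1)$ and $\varepsilon>0$.
For large $n$, every $\ell$-bounded attack with $|T|\le\delta'n$ and every hash value $y$ satisfy
\begin{equation}
D(\rho^y\|\rho^{\rm ideal})\le\varepsilon n.
\label{eq:weak}
\end{equation}
If the attack is also $\nu$-noisy, then
\begin{equation}
\|\rho^y-\rho^{\rm ideal}\|_1\le2^{\varepsilon n}(1-\nu)^{(d-|T|)/2}.
\label{eq:strong}
\end{equation}
\end{Thm}

\begin{proof}
By (\ref{eq:independent}), $Z_T$ is uniform given $y$.
It therefore suffices to compare $\Omega(1)$ with $\sigma=\bigotimes_i\sigma_i$ for each value of $Z_T$.

For (\ref{eq:weak}), apply lemma \ref{lmm:expansion} with $\Pi_i=\II$, so that (\ref{eq:gap}) holds automatically.
By (\ref{eq:independent}), the marginals of $\Omega(1)$ are the $\sigma_i$.
The product of the marginals minimizes the relative entropy among product states.
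Together with (\ref{eq:D_two}), this gives
\begin{align}
D(\Omega(1)\|\sigma)&\le D(\Omega(1)\|\sigma'/\Tr\sigma')\nonumber\\
&\le\beta n+n\log(1+\beta).
\end{align}
Now choose $\beta$ small.

For (\ref{eq:strong}), use the partition with a single cell, so that $\bar\rho_i=\sigma_i$.
Then (\ref{eq:gap}) says that the attack is $\nu$-noisy.
We have $\Omega_0=\sigma$, and (\ref{eq:independent}) gives $\Omega_j=0$ for $0<j<d-|T|$.
Summing (\ref{eq:coefficient}) over the remaining $j$, with $\beta=\varepsilon/3$, proves the claim.
\end{proof}

In characteristic two, the exponent in (\ref{eq:strong}) is optimal for $T=\emptyset$.
To see this, take $x\in C$ of weight $d$.
Let symbol $i$ leak the sign $\chi(x_i\cdot Z_i)$ through a binary symmetric channel with correlation $\sqrt{1-\nu}$.
This attack is 1-bounded and $\nu$-noisy, and the product of the outputs on the support of $x$ has mean $\pm(1-\nu)^{d/2}$.
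For $\nu=0$ this is the familiar trace attack \cite{GW,BDIR}, so the noise cannot be dropped from theorem \ref{thm:main}.

\subsection{Converse}

\begin{Thm}
\label{thm:converse}
Suppose that $d>\delta n$ for all large $n$, and that PEC$(\delta)$ fails.
Then there are constants $\ell,\nu,c>0$ with the following property.
For infinitely many $n$, some $\ell$-bounded $\nu$-noisy attack with $|T|\le\delta n$ satisfies, for every $y$,
\begin{equation}
D(\rho^y\|\rho^{\rm ideal})\ge cn,\qquad\|\rho^y-\rho^{\rm ideal}\|_1\ge c.
\end{equation}
Moreover, Eve can simulate this attack by a mixture of classical attacks with a constant number of bits per symbol and the same $T$.
\end{Thm}

The proof is in appendix \ref{app:converse}.
The attack is a depolarized Pauli attack, whose phase errors come from an enlargement of the offending lists.

\subsection{Converting classical security to quantum security}

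We now drop the noise assumption.
The point is that every bounded attack is noisy relative to a bounded classical attack.
Put
\begin{equation}
\ell^*=\lceil4^{\ell+2}(\ell+4)\rceil.
\end{equation}

\begin{Lmm}
\label{lmm:partition}
For every $\ell$-bounded attack, there are partitions with at most $2^{\ell^*}$ cells that satisfy (\ref{eq:gap}) with $\nu=1/16$.
\end{Lmm}

The proof is in appendix \ref{app:partition}.
Let $\Delta^{\rm cl}_{y,y'}(\ell^*,t)$ be the maximum of $\|\rho^y-\rho^{y'}\|_1$ over classical $\ell^*$-bit attacks that expose at most $t$ symbols.

\begin{Thm}
\label{thm:transfer}
Assume PEC$(\delta)$.
Fix $0\le\delta'<\delta$, $\ell\ge0$ and $\eta\in(0,1/2)$.
For large $n$, every $\ell$-bounded attack with $|T|\le\delta'n$ and all hash values $y,y'$ satisfy
\begin{align}
\|\rho^y-\rho^{y'}\|_1\le{}&2^{(h(\eta)+\eta)n}\,\Delta^{\rm cl}_{y,y'}(\ell^*,|T|+\eta n)\nonumber\\
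&+2^{-\eta n/25}.
\label{eq:transfer}
\end{align}
\end{Thm}

\begin{proof}
Take the partitions of lemma \ref{lmm:partition}.
Write $\rho^y=\sum_S\rho^y_S$, where $S\subseteq[n]\setminus T$, and $\rho^y_S$ has the factor $\rho_i-\bar\rho_i$ for $i\in S$ and the factor $\bar\rho_i$ for the other $i\notin T$.

Apply (\ref{eq:coefficient}) with $\beta=\eta/1000$, for each value of $Z_T$.
The terms with $|S|>\eta n$ then contribute at most $2n\,2^{2\beta n}(15/16)^{\eta n/2}$ to $\|\rho^y-\rho^{y'}\|_1$.
For large $n$ this is at most $2^{-\eta n/25}$.

Each $\rho^y_S$ is a signed sum of $2^{|S|}$ states.
Each of these states can be prepared, without knowing $y$, from $Z_{T\cup S}$ and the cell labels of the other symbols.
Thus $\|\rho^y_S-\rho^{y'}_S\|_1\le2^{|S|}\Delta^{\rm cl}_{y,y'}(\ell^*,|T|+|S|)$.
Finally, at most $2^{h(\eta)n}$ sets have $|S|\le\eta n$.
\end{proof}

It is essential that $\ell^*$ does not depend on $\eta$.
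We may therefore choose $\eta$ after the classical security exponent is known, however small that exponent is.

\begin{Crl}
\label{crl:transfer}
Let $g$ be any sequence of linear hash functions, and let $0\le\delta'<\delta$.
Suppose that for every integer $\ell_0$ there is $c>0$ such that $\max_{y,y'}\Delta^{\rm cl}_{y,y'}(\ell_0,\delta n)\le2^{-cn}$ for large $n$.
Then for every $\ell$ there is $c'>0$ such that, for large $n$, every $\ell$-bounded quantum attack with $|T|\le\delta'n$ satisfies $\max_{y,y'}\|\rho^y-\rho^{y'}\|_1\le2^{-c'n}$.
\end{Crl}

\begin{proof}
If a nonzero $x\in C$ has weight at most $\delta n$, Eve can read $x\cdot Z$, which is a nonconstant function of $g(Z)$.
Hence $d>\delta n$ for large $n$.
Since $\rho^{\rm ideal}$ is the average of the $\rho^y$, the hypothesis excludes the classically simulable attack of theorem \ref{thm:converse}.
So PEC$(\delta)$ holds.
Let $c$ be the exponent for $\ell_0=\ell^*$, and apply theorem \ref{thm:transfer} with $\eta\le\delta-\delta'$ so small that $h(\eta)+\eta<c$.
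\end{proof}

\section{Application to secret sharing}

\subsection{Shamir's scheme}

\begin{oframed}
\noindent\underline{{\bf Shamir's scheme with threshold $k\le n$}}

\medskip
\noindent{\bf Public data:} Distinct nonzero $a_1,\dots,a_n\in\FF$.

\medskip
\noindent{\bf Sharing of $s\in\FF$:}
Choose a uniform polynomial $f$ of degree less than $k$ with $f(0)=s$.
Give $Z_i=f(a_i)$ to party $i$.
\end{oframed}

The sharings of $0$ form a generalized Reed--Solomon code $V$ of dimension $k-1$, and the sharings of $s$ form a coset of $V$.
Choose $g$ with $\ker g=V$.
Then Eve's state for the secret $s$, which we denote by $\rho^s$, is one of the states $\rho^y$.
The code $C=V^\perp$ has distance $k$.
Up to nonzero coordinate multipliers, it consists of the evaluations of the polynomials of degree at most $n-k$.

\subsection{Security at every constant threshold rate}

\begin{Lmm}[List recovery, following \cite{BCPZZ}]
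\label{lmm:RS}
For $\alpha\in(0,1)$ and $Q\ge1$, there is a constant $c$ such that the following holds for large $n$.
Let $\FF$ have characteristic greater than $n$, let $a_1,\dots,a_n\in\FF$ be distinct, and let $\Lambda_i\subseteq\FF$ satisfy $|\Lambda_i|\le Q$.
Then at most $n^c$ polynomials of degree at most $(1-\alpha)n$ satisfy $f(a_i)\in\Lambda_i$ for all $i$.
\end{Lmm}

A proof is given in appendix \ref{app:RS}.
Let $k\ge\gamma n$ and $\delta<\gamma$.
After erasing $\delta n$ positions, the ratio of the degree bound to the number of positions is at most $(1-\gamma)/(1-\delta)<1$.
So in characteristic greater than $n$, the code $C$ satisfies PEC$(\delta)$ for every $\delta<\gamma$.
This holds for every sequence of fields and evaluation points, so the conclusions below are uniform in these choices.
Theorem \ref{thm:main} now gives the following.

\begin{Crl}
\label{crl:shamir}
Fix $0\le\delta'<\gamma\le1$, $\ell\ge0$, $\nu\in(0,1)$ and $\varepsilon>0$.
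Consider Shamir's scheme with $k\ge\gamma n$ over a field of characteristic greater than $n$, for example any prime field on which the scheme is defined.
For large $n$, every $\ell$-bounded $\nu$-noisy attack with $|T|\le\delta'n$ and every secret $s$ satisfy
\begin{equation}
\|\rho^s-\rho^{\rm ideal}\|_1\le2^{\varepsilon n}(1-\nu)^{(k-|T|)/2}.
\end{equation}
\end{Crl}

There is no trade-off among the constants: $\ell$ may be arbitrarily large while $\gamma$ and $\nu$ are arbitrarily small.

One may also split the parties into groups of a constant size $r$, and let each group leak jointly, in particular by using entanglement within the group.
Take $\Sigma=\FF^r$.
A list in $\Sigma$ projects to lists of no greater size in $\FF$, so PEC$(\delta)$ still holds, and theorem \ref{thm:main} applies with $d\ge k/r$.

\subsection{Converting classical resilience to quantum resilience}

For noiseless leakage, consider the following statement.

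\begin{oframed}
\noindent{\bf Statement CL} (classical resilience):

\medskip
\noindent For every $\gamma>0$ and every integer $\ell_0$, there is $c>0$ such that the following holds for large $n$.
For all primes $p>n$, all evaluation points in $\FF_p$ and all $k\ge\gamma n$, every classical $\ell_0$-bit attack with $T=\emptyset$ satisfies $\|\rho^s-\rho^{s'}\|_1\le2^{-cn}$ for all $s,s'$.
\end{oframed}

Classical resilience at every positive rate is the subject of \cite{AnyRate}.
None of our proofs uses that work.

\begin{Crl}
\label{crl:shamir2}
Statement CL is equivalent to the same statement for all $\ell_0$-bounded quantum attacks, with no noise assumption.
\end{Crl}

\begin{proof}
Classical $\ell_0$-bit attacks are $\ell_0$-bounded, which gives one direction.
For the other, let $|S|\le\gamma n/2$.
The shares $Z_S$ are independent of the secret.
Write $f=f_0+f_1\prod_{i\in S}(X-a_i)$, where $f_0$ has degree less than $|S|$ and is determined by $Z_S$.
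Given $Z_S$, the other shares are fixed affine functions of the $f_1(a_i)$.
The $f_1(a_i)$ form a Shamir sharing, with threshold $k-|S|\ge\gamma n/2$, of an affine function of the secret.

So CL gives $\Delta^{\rm cl}_{s,s'}(\ell_0^*,\gamma n/2)\le2^{-cn}$ for some $c>0$.
Apply theorem \ref{thm:transfer} with $\eta<\gamma/2$ so small that $h(\eta)+\eta<c$.
\end{proof}

\subsection{Random linear schemes}

Assumption PEC is also typical in every characteristic.
Let $\Sigma=\FF$ with $q\to\infty$, let $C$ be a uniform subspace of a given dimension at most $(1-\gamma)n$, and let $\delta<\gamma$.
A union bound gives $d>\delta n$ except with probability $2^nq^{-(\gamma-\delta)n}$.

There are at most $2^nq^{Qn}$ choices of erased positions and lists.
For each choice, the probability that $R$ linearly independent codewords fit the lists is at most $(Q^nq^{-(\gamma-\delta)n})^R$.
For a constant $R>(Q+1)/(\gamma-\delta)$, the total is exponentially small.
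Outside these events, the codewords that fit any given lists span fewer than $R$ dimensions.
They are determined by at most $R$ unerased coordinates, so $L(Q,\delta n)\le Q^R$.
Hence PEC$(\delta)$ holds almost surely, and theorem \ref{thm:main} applies to all attacks chosen after the code.

\section{Conclusion}

For bounded local attacks on a linear hash function of linear distance, security for every hash value is characterized by classical list correction of phase errors.
Here security means relative entropy $o(n)$ in general, and exponentially small trace distance when the leakage is noisy.
As a consequence, exponential security against classical local leakage with linearly many exposed symbols carries over to quantum local leakage of any dimension.

Two questions remain.
One is whether assumption PEC alone gives exponential security against noiseless leakage over large prime fields.
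The other is how fast $\ell$ may grow with $n$.

\appendices

\section{Notation}
\label{app:notation}

Logarithms are to base two, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$.
The symbol $\EE_a$ denotes the uniform average.
For functions on $\Sigma$ we use $\langle f,f'\rangle=\EE_a\overline{f(a)}f'(a)$ and the associated norm $\|f\|$.
We fix a nontrivial additive character $\chi$ of $\FF$, and write $f(a)=\sum_x\hat f(x)\chi(x\cdot a)$.

Inverses of positive operators are taken on their supports.
Let $X$ be an operator, not necessarily Hermitian, on the support of $\sigma\ge0$.
H\"older's inequality gives (cf. \cite{Renner})
\begin{equation}
\|X\|_1\le\sqrt{\Tr\sigma}\,\|X\|_\sigma.
\label{eq:one_two}
\end{equation}
If $\sigma'\ge\sigma$, then $\|X\|_{\sigma'}\le\|X\|_\sigma$, because $t\mapsto-t^{-1/2}$ is operator monotone.
For states, monotonicity of the sandwiched R\'enyi divergence in its order \cite{MDSFT} gives
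\begin{equation}
D(\omega\|\sigma)\le\log\|\omega\|_\sigma^2.
\label{eq:D_two}
\end{equation}

\section{Proof of lemma \ref{lmm:product}}
\label{app:product}

\subsection{Two elementary tools}

If $1\le W\le M$ and $X\ge0$ are random variables, and $m\ge1$, then H\"older's inequality gives
\begin{align}
\EE[WX]&\le(\EE W)^{1-1/m}(\EE[WX^m])^{1/m}\nonumber\\
&\le M^{1/m}\,(\EE W)\,(\EE X^m)^{1/m}.
\label{eq:holder}
\end{align}

\begin{Lmm}[F{\o}lner sets]
\label{lmm:folner}
For $R\ge1$ and $\theta>0$ there is a number $N(R,\theta)\ge2$ with the following property.
For every $\Lambda\subseteq\Sigma$ with $|\Lambda|\le R$, there is a nonempty $\Gamma\subseteq\Sigma$ with $|\Gamma|\le N(R,\theta)$ and
\begin{equation}
|(\Gamma+x)\setminus\Gamma|\le\theta|\Gamma|\quad\text{for all }x\in\Lambda.
\end{equation}
For fixed $R$, we have $\theta\log N(R,\theta)\to0$ as $\theta\to0$.
\end{Lmm}

\begin{proof}
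Let $\Gamma_j$ be the set of sums of at most $j$ elements of $\Lambda$, with repetition.
Then $|\Gamma_j|\le(j+1)^R$.
Let $j_0$ be the least integer $j\ge1$ with $(1+\theta)^{j}>(j+1)^R$.
Some $j<j_0$ satisfies $|\Gamma_{j+1}|\le(1+\theta)|\Gamma_j|$.
Take $\Gamma=\Gamma_j$ and $N=(j_0+1)^R$.
For small $\theta$ we have $j_0\le\theta^{-2}$, which gives the last claim.
\end{proof}

\subsection{Induction}

Put $b=\lfloor(\delta-\delta')n/2\rfloor$, so that $|T|+2b<d$.
We prove by induction on $s$ that the lemma holds, for all $Q$ and $\varepsilon$, whenever $|A|\le sb$.
A constant value of $s$ covers every $A$.
The case $s=1$ follows from (\ref{eq:independent}).

Let $s\ge2$ and $b<|A|\le sb$.
Choose $B\subseteq A$ with $|B|=b$, and put $A'=A\setminus B$.
Write $\mu_i=\EE_af_i(a)$.
Fix an integer $m$ with $(4Q^2)^{1/m}\le2^{\varepsilon/2}$.

\subsubsection{Deleting the block $B$}
Define
\begin{equation}
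\Psi(z)=\EE_{v\in V_{T\cup B}}\prod_{i\in A'}f_i(z_i+v_i).
\end{equation}
Adding $v\in V_{T\cup B}$ to $Z$ preserves both its distribution and $Z_B$.
The left side of (\ref{eq:product}) therefore equals $\EE[\Psi(Z)\prod_{i\in B}f_i(Z_i)]$.
By (\ref{eq:holder}) and (\ref{eq:independent}),
\begin{equation}
\EE\prod_{i\in A}f_i(Z_i)\le Q^{n/m}\Big(\prod_{i\in B}\mu_i\Big)\big(\EE\Psi(Z)^m\big)^{1/m}.
\label{eq:step1}
\end{equation}

Let $v^1,\dots,v^m$ be independent and uniform on $V_{T\cup B}$, and put $u_i=(v_i^1,\dots,v_i^m)$.
For $u=(u^1,\dots,u^m)\in\Sigma^m$ define
\begin{equation}
\varphi_i(u)=\EE_a\prod_{j=1}^mf_i(a+u^j).
\label{eq:phi}
\end{equation}
Expand $\Psi^m$ using $v^1,\dots,v^m$.
For fixed $v^j$, the functions $a\mapsto\prod_jf_i(a+v_i^j)$ take values in $[1,Q^m]$.
The induction hypothesis for $A'$, with parameters $(Q^m,1)$, gives
\begin{equation}
\EE\Psi(Z)^m\le2^n\,\EE\prod_{i\in A'}\varphi_i(u_i).
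\label{eq:step2}
\end{equation}

\subsubsection{Smoothing}
Put $\theta=1/(sm^2Q^{sm^2})$.
By Parseval's identity, the set $\{x:|\hat f_i(x)|\ge\theta\}$ has at most $Q^2/\theta^2$ elements.
Let $\Gamma_i$ be the set that lemma \ref{lmm:folner} provides for it, and put
\begin{equation}
\kappa_i(a)=\frac1{|\Gamma_i|}\Big|\sum_{x\in\Gamma_i}\chi(x\cdot a)\Big|^2.
\end{equation}
This function is nonnegative and has mean one.
Its Fourier coefficients are $\hat\kappa_i(x)=|\Gamma_i\cap(\Gamma_i+x)|/|\Gamma_i|$.

Let $\tilde f_i(a)=\EE_{a'}\kappa_i(a')f_i(a-a')$.
Then $\tilde f_i$ takes values in $[1,Q]$ and has mean $\mu_i$.
It has at most $Q'=N(Q^2/\theta^2,\theta)^2$ nonzero Fourier coefficients.
Every Fourier coefficient of $f_i-\tilde f_i$ has modulus at most $Q\theta$.

Define $\tilde\varphi_i$ by (\ref{eq:phi}) with $\tilde f_i$ in place of $f_i$.
Replacing one factor at a time writes $\varphi_i-\tilde\varphi_i$ as a sum of $m$ terms
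\begin{equation}
\EE_a(f_i-\tilde f_i)(a+u^j)H(a),
\end{equation}
where $|H|\le Q^{m-1}$ and $H$ does not depend on $u^j$.
By Parseval's identity in $u^j$, each term has $L_2$-norm at most $Q^m\theta$.

The ratio $r_i=\varphi_i/\tilde\varphi_i$ therefore satisfies $0<r_i\le Q^m$, and $\EE|r_i-1|\le mQ^m\theta$ for uniform $u$.
Consequently
\begin{equation}
\EE r_i^{sm}\le1+sm\,Q^{m(sm-1)}\cdot mQ^m\theta=2.
\end{equation}

Split $A'$ into $s$ blocks, possibly empty, of size at most $b$.
Since $|T|+2b<d$, the $u_i$ within a block are independent and uniform.
H\"older's inequality across the blocks gives $\EE\prod_{i\in A'}r_i(u_i)^m\le2^n$.
Now apply (\ref{eq:holder}) with $W=\prod_i\tilde\varphi_i(u_i)$, which lies in $[1,Q^{mn}]$.
We obtain
\begin{equation}
\EE\prod_{i\in A'}\varphi_i(u_i)\le(2Q)^n\,\EE\prod_{i\in A'}\tilde\varphi_i(u_i).
\label{eq:step3}
\end{equation}

\subsubsection{Counting phase errors}
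By the definition of $\tilde\varphi_i$,
\begin{equation}
\EE\prod_{i\in A'}\tilde\varphi_i(u_i)=\EE_{z\in\Sigma^{A'}}\Big(\EE_{v\in V_{T\cup B}}\prod_{i\in A'}\tilde f_i(z_i+v_i)\Big)^m.
\end{equation}
Expand the inner product in characters.
A frequency $x\in\Sigma^{A'}$ survives the average over $v$ only if $x\in C+\Sigma^{T\cup B}$.
Such an $x$ is the restriction of a codeword that vanishes outside $A\cup T$.
On $A'$, this codeword must lie in the Fourier supports of the $\tilde f_i$.

Since $|T\cup B|\le\delta n$, at most $L(Q',\delta n)$ frequencies survive.
Each coefficient has modulus at most $\prod_{i\in A'}\mu_i$, because $\tilde f_i\ge0$.
Hence
\begin{equation}
\EE\prod_{i\in A'}\tilde\varphi_i(u_i)\le\Big(L(Q',\delta n)\prod_{i\in A'}\mu_i\Big)^m.
\label{eq:step4}
\end{equation}

Combining (\ref{eq:step1}), (\ref{eq:step2}), (\ref{eq:step3}) and (\ref{eq:step4}) gives
\begin{equation}
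\EE\prod_{i\in A}f_i(Z_i)\le(4Q^2)^{n/m}L(Q',\delta n)\prod_{i\in A}\mu_i.
\end{equation}
Since $Q'$ is a constant, $L(Q',\delta n)\le2^{\varepsilon n/2}$ for large $n$.
This completes the induction.

\section{Proof of lemma \ref{lmm:vector}}
\label{app:vector}

We identify a kernel $K(a,b)$ with the operator $(Kf)(a)=\EE_bK(a,b)f(b)$.
Put $K_i(a,b)=\langle w_i(a),w_i(b)\rangle$.
By (\ref{eq:contractive}), $0\le K_i\le\II$.
Let $\mu$ be the density of $(Z_i)_{i\notin T}$ with respect to the uniform distribution.
The quantity to be bounded is $\langle\mu,(\bigotimes_iK_i)\mu\rangle$.
We will dominate each $K_i$ by the kernel of a random partition.
Until the last step we drop the index $i$.

\subsubsection{Random signs}
Regard the $w(a)/\sqrt Q$ as real vectors, and add one coordinate to make them unit vectors $e(a)$.
Let $\xi(a)$ be the sign of the inner product of $e(a)$ with a standard Gaussian vector.
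Then
\begin{equation}
\Xi(a,b):=\EE\xi(a)\xi(b)=\frac2\pi\arcsin\langle e(a),e(b)\rangle.
\end{equation}
The Taylor coefficients of $\arcsin t-t$ are nonnegative.
The Schur product theorem therefore gives the operator inequalities
\begin{equation}
\Xi\ge\frac{K+\overline K}{\pi Q}\ge\frac K{\pi Q},
\label{eq:rietz}
\end{equation}
where $\overline K\ge0$ is the entrywise conjugate of $K$.

\subsubsection{Random partitions}
Take independent copies $\xi_1,\dots,\xi_M$ of $\xi$.
For $l\in\{\pm1\}^M$, let $1_l$ be the indicator of $\{a:\xi_j(a)=l_j\text{ for all }j\}$, and let $p_l$ be its mean.
Define $J\ge0$ by
\begin{equation}
\langle f,Jf\rangle=\sum_l\frac{|\langle1_l,f\rangle|^2}{p_l+2^{-M}}.
\end{equation}

Fix $f$.
Put $f'=(\Xi+2/M)^{-1}f$, $t_j=\langle\xi_j,f'\rangle$ and $u=M^{-1}\sum_jt_j\xi_j$.
On cell $l$, the function $u$ equals $u_l=M^{-1}\sum_jt_jl_j$.
Completing the square in each cell gives
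\begin{equation}
\langle f,Jf\rangle\ge2\,{\rm Re}\langle u,f\rangle-\|u\|^2-2^{-M}\sum_l|u_l|^2.
\end{equation}
Since $\|\xi_j\|=1$, the expectations over the $\xi_j$ satisfy
\begin{align}
\EE u&=\Xi f',\nonumber\\
\EE\|u\|^2&\le\|\Xi f'\|^2+M^{-1}\langle f',\Xi f'\rangle,\nonumber\\
\EE\,2^{-M}\sum_l|u_l|^2&=M^{-1}\langle f',\Xi f'\rangle.
\end{align}
Substituting the definition of $f'$ gives $\EE J\ge\Xi(\Xi+2/M)^{-1}$.
The function $t\mapsto t/(t+2/M)$ is operator monotone.
So (\ref{eq:rietz}) and $K\le\II$ imply
\begin{equation}
\EE J\ge K(K+2\pi Q/M)^{-1}\ge\frac K{1+2\pi Q/M}.
\end{equation}

\subsubsection{Tensor product}
Choose the constant $M$ so that $1+2\pi Q/M\le2^{\varepsilon/2}$, and choose the partitions independently for each $i$.
Then $\bigotimes_iK_i\le2^{\varepsilon n/2}\EE\bigotimes_iJ_i$.

Fix the partitions, and let $p(\mathbf l)$ be the probability that $Z$ has cell labels $\mathbf l=(l_i)_{i\notin T}$.
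Lemma \ref{lmm:product}, applied to $f_i=1+2^M1_{l_i}$, gives
\begin{equation}
p(\mathbf l)\le2^{\varepsilon n/2}\prod_i(p_{l_i}+2^{-M})
\end{equation}
for large $n$.
Therefore
\begin{equation}
\Big\langle\mu,\Big(\bigotimes_iJ_i\Big)\mu\Big\rangle=\sum_{\mathbf l}\frac{p(\mathbf l)^2}{\prod_i(p_{l_i}+2^{-M})}\le2^{\varepsilon n/2},
\end{equation}
and the lemma follows.

\section{Proof of theorem \ref{thm:converse}}
\label{app:converse}

There are constants $Q$ and $c_0>0$ such that $L(Q,\delta n)\ge2^{c_0n}$ for infinitely many $n$.
For such an $n$, let $T$ be the erased set and $\Lambda_i$ the lists that attain the maximum.
Let $C'$ be $C$ with the positions in $T$ deleted.
This deletion is injective, since $d>|T|$.
So $\mathcal L=C'\cap\prod_i\Lambda_i$ has at least $2^{c_0n}$ elements.

\subsubsection{A Pauli attack}
For a small $\theta$, let $\Gamma_i$ be the set that lemma \ref{lmm:folner} provides for $\Lambda_i$, and put $N=N(Q,\theta)$.
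Let symbol $i$ leak the pure state
\begin{equation}
\ket{\psi_i(a)}=|\Gamma_i|^{-1/2}\sum_{x\in\Gamma_i}\chi(x\cdot a)\ket x.
\end{equation}
Then $\sigma=\bigotimes_i\sigma_i$ is maximally mixed.

Let $\omega$ be Eve's state given $g(Z)$ and $Z_T$.
Its entry $\bra x\omega\ket{x'}$ vanishes unless $x-x'\in C'$, and its block on each coset of $C'$ has rank at most one.
Thus, for $X$ uniform on $\prod_i\Gamma_i$,
\begin{equation}
D(\omega\|\sigma)=H(X\,|\,X+C').
\end{equation}

\subsubsection{The residual entropy is linear}
Let $Y$ be uniform on $\prod_i\Gamma_i$, let $U$ be independent and uniform on $\mathcal L$, and put $X'=Y+U$.
Since $X'+C'=Y+C'$,
\begin{equation}
H(X'\,|\,X'+C')\ge H(X'|Y)\ge c_0n.
\end{equation}

For each value of $U_i$, choose a bijection from $\Gamma_i+U_i$ to $\Gamma_i$ that fixes their intersection.
Applying these bijections to $X'$ gives an $X$ that is uniform on $\prod_i\Gamma_i$.
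The difference $X_i'-X_i$ takes at most $QN^2$ values, and it is nonzero with probability at most $\theta$.
For $\theta\le1/2$ this gives
\begin{align}
H(X\,|\,X+C')&\ge H(X'\,|\,X'+C')-H(X'-X)\nonumber\\
&\ge\big(c_0-h(\theta)-\theta\log(QN^2)\big)n.
\end{align}
By lemma \ref{lmm:folner}, we can fix $\theta$ so that this is at least $c_0n/2$.

\subsubsection{Adding noise}
Replace each $E_i$ by the maximally mixed state with probability $\nu$, and call the resulting state $\omega'$.
This attack is $(\log N)$-bounded and $\nu$-noisy.
Replacing $j$ systems raises the von Neumann entropy by at most $2j\log N$.
Mixing over the replaced set raises it by at most $nh(\nu)$.
So for a small constant $\nu$ we have $D(\omega'\|\sigma)\ge c_0n/4$.

The Fannes--Audenaert inequality \cite{Audenaert} gives
\begin{equation}
D(\omega'\|\sigma)\le\tfrac12\|\omega'-\sigma\|_1\,n\log N+1.
\end{equation}
Hence $\|\omega'-\sigma\|_1$ is bounded below by a positive constant for large $n$.
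Averaging over the uniform $Z_T$ proves both inequalities of the theorem.

Finally, in each dimension up to $N$, the depolarized states form a compact subset of the interior of the state space.
They therefore lie in the convex hull of finitely many states, whose number depends only on $N$ and $\nu$.
Device $i$ can send the label of a randomly chosen one of these states, and Eve can prepare it.
This is a mixture of classical attacks with a constant number of bits per symbol.

\section{Proof of lemma \ref{lmm:partition}}
\label{app:partition}

We drop the index $i$ and put $Q=2^\ell$.
Since $\rho(a)\le Q\tau$, there is a probability distribution $\pi$ on $\Sigma$ with $P(a,b)\le Q\pi(b)$ for all $a,b$.
It has full support, because $P$ is doubly stochastic.

Put $k_a(b)=P(a,b)/\pi(b)$.
In the real space $L_2(\pi)$ we have $\|k_a\|^2\le Q$.
The operator $Gu=\sum_x\pi(x)u(x)k_x$ has squared Hilbert--Schmidt norm at most $Q$, and $(Gk_a)(b)=P^2(a,b)/\pi(b)$.

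At most $16Q^2$ singular values of $G$ exceed $1/(4\sqrt Q)$.
So every $Gk_a$ is within $1/4$ of the ball of radius $Q$ in a fixed subspace of dimension at most $16Q^2$.
That ball can be covered by $(1+8Q)^{16Q^2}\le2^{\ell^*}$ balls of radius $1/4$.
This partitions $\Sigma$ into at most $2^{\ell^*}$ cells, with $\|Gk_a-Gk_{a'}\|\le1$ whenever $a,a'$ share a cell.

For such $a,a'$, the two rows of $P^2$ are within $L_1$-distance one.
Equivalently,
\begin{equation}
\sum_b\min\{P^2(a,b),P^2(a',b)\}\ge\tfrac12.
\label{eq:overlap}
\end{equation}
For a function $f$, put $e(a)=\sum_bP^2(a,b)|f(a)-f(b)|^2$.
The triangle inequality through $b$, summed with the weights in (\ref{eq:overlap}), gives
\begin{equation}
\tfrac12|f(a)-f(a')|^2\le2e(a)+2e(a').
\end{equation}
Average over uniform $a$, and over $a'$ uniform in the cell of $a$.
With the uniform inner product again, we obtain
\begin{equation}
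\|(\II-\Pi)f\|^2\le8\langle f,(\II-P^2)f\rangle\le16\langle f,(\II-P)f\rangle.
\end{equation}
This is (\ref{eq:gap}) with $\nu=1/16$.

\section{Proof of lemma \ref{lmm:RS}}
\label{app:RS}

The interpolation step follows \cite{BCPZZ}.
Recovering a polynomial from a differential equation is as in \cite{Kopparty}.
Let $f^{[j]}$ denote the $j$-th Hasse derivative.
For $R\in\FF[X,Y_0,\dots,Y_D]$, write $R[f]=R(X,f,f^{[1]},\dots,f^{[D]})$.
Call $f$ a {\it solution} if it satisfies the conditions of the lemma.

\subsection{Interpolation}

\subsubsection{Parameters}
Choose a constant $D\ge2$ so large that
\begin{equation}
\frac{4Q\,(eD)^{1/(1+\alpha/4)}}D<\Big(\frac\alpha8\Big)^3\frac\alpha9.
\label{eq:choiceD}
\end{equation}
Put $H=\sum_{j=1}^{D-1}1/j\le\ln(eD)$.
For a vector $c=(c_2,\dots,c_D)$ of nonnegative integers, put $|c|=\sum_jc_j$ and $w(c)=\sum_j(j-1)c_j$.
Let $\mathcal N(W)$ be the number of $c$ with $w(c)\le W$.

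Set $W=\lfloor(1+\alpha/4)mD/H\rfloor$, and let the integer $m$ tend to infinity.
For uniform $c$ with $w(c)\le W$, the vector $((j-1)c_j/W)_j$ converges in distribution to a uniform point of the standard $(D-1)$-dimensional simplex.
Each coordinate of that point has mean $1/D$.
So the mean of $|c|/m$ tends to $1+\alpha/4$.
Also, $\mathcal N(W+m)/\mathcal N(W)$ tends to $(1+H/((1+\alpha/4)D))^{D-1}$.

Fix a constant $m\ge D$ for which the mean of $|c|$ is at most $(1+\alpha/3)m$, and
\begin{equation}
\mathcal N(W+m)\le2(eD)^{1/(1+\alpha/4)}\mathcal N(W).
\label{eq:ratio}
\end{equation}
By Markov's inequality, at least $(\alpha/9)\mathcal N(W)$ vectors satisfy both $w(c)\le W$ and $|c|\le(1+\alpha/2)m$.

\subsubsection{Unknowns}
Let $R$ range over the span of the monomials
\begin{equation}
X^tY_0^{b_0}Y_1^{b_1}Y_2^{c_2}\cdots Y_D^{c_D}
\end{equation}
with $c$ as above, $t<\alpha mn/8$ and $b_0,b_1<\alpha m/8$.
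This space has dimension at least $(\alpha/8)^3(\alpha/9)\,nm^3\mathcal N(W)$.
Every such $R$ has total degree at most $2m$ in the $Y_j$.
If $\deg f\le(1-\alp)n$ with $\alp=\alpha$, then
\begin{equation}
\deg R[f]<\big(\alpha/8+(1-\alpha)(1+3\alpha/4)\big)mn<mn.
\end{equation}

\subsubsection{Constraints}
For each $i$ and each $y\in\Lambda_i$, substitute $X=a_i+U$ and
\begin{equation}
Y_0=y-\sum_{j=1}^D(-U)^jY_j+U^{D+1}E,
\label{eq:substitution}
\end{equation}
where $U$ and $E$ are new variables.
We require the result to vanish modulo $U^m$.

Consider a monomial that occurs in the result with $U$-degree less than $m$.
Its $E$-degree is less than $m/D$, and its $Y_1$-degree is less than $m$.
Its exponent vector $c'$ in $Y_2,\dots,Y_D$ satisfies $w(c')\le W+m$, because each $Y_j$ coming from (\ref{eq:substitution}) carries a factor $U^j$.
So each pair $(i,y)$ imposes at most $(2m^3/D)\mathcal N(W+m)$ homogeneous linear conditions.
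There are at most $Qn$ pairs.
By (\ref{eq:choiceD}) and (\ref{eq:ratio}), some nonzero $R$ meets all the conditions.

Taylor's formula reads $f(a_i)=\sum_j(-U)^jf^{[j]}(a_i+U)$.
So if $f(a_i)=y$, then (\ref{eq:substitution}) holds with $Y_j=f^{[j]}(a_i+U)$ and some polynomial $E(U)$.
For every solution $f$, the polynomial $R[f]$ thus has $n$ zeros of multiplicity at least $m$.
Hence $R[f]=0$.

\subsection{Counting the solutions}

Assume $n>2m$, and put $K=\lfloor(1-\alpha)n\rfloor$.
Starting from $R$, repeatedly differentiate with respect to the highest $Y_j$ that is present.
Since the characteristic exceeds $2m$, we reach a nonzero polynomial in $X$ alone after at most $2m$ steps.
So for each solution $f$, some member $R'$ of this fixed sequence satisfies
\begin{equation}
R'[f]=0,\qquad S[f]\ne0,
\label{eq:regular}
\end{equation}
where $S=\partial R'/\partial Y_j$ and $Y_j$ is the highest variable in $R'$.
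Fix $R'$.
We count the solutions that satisfy (\ref{eq:regular}).

Define a derivation $\mathcal D$ on $\FF[X,Y_0,\dots,Y_j][1/S]$ by $\mathcal DX=1$, by $\mathcal DY_t=(t+1)Y_{t+1}$ for $t<j$, and by
\begin{equation}
\mathcal DY_j=-\frac1S\Big(\frac{\partial R'}{\partial X}+\sum_{t<j}(t+1)Y_{t+1}\frac{\partial R'}{\partial Y_t}\Big).
\end{equation}
Differentiating $R'[f]=0$ shows that $\frac{d}{dX}(A[f])=(\mathcal DA)[f]$ for every $A$ in this ring.
By induction, $\mathcal D^tY_0=A_t/S^{2t}$, where $A_t$ is a polynomial of $Y$-degree at most $1+4mt$.

Since the characteristic exceeds $K$, Taylor's formula gives
\begin{equation}
f(a_i)=\sum_{t=0}^K\frac{(a_i-X)^t}{t!}(\mathcal D^tY_0)[f]=\frac{B_i[f]}{S[f]^{2K}}.
\end{equation}
Here $B_i$ is a polynomial that does not depend on $f$ and has $Y$-degree at most $1+4mK$.

For each $f$ being counted, put
\begin{equation}
G_f=\prod_i\ \prod_{y\in\Lambda_i\setminus\{f(a_i)\}}\big(B_i-yS^{2K}\big).
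\end{equation}
Then $G_f[f]\ne0$.
Any other solution $f'$ being counted differs from $f$ at some $a_i$, so $G_f[f']=0$.
The $G_f$ are therefore linearly independent over $\FF(X)$.
They have degree at most $Qn(1+4mn)$ in at most $D+1$ variables $Y_t$.
Summing over the choices of $R'$, the number of solutions is at most
\begin{equation}
2m\big(Qn(1+4mn)+1\big)^{D+1}.
\end{equation}
This is polynomial in $n$, as claimed.

\end{document}
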